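\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\inte}{int}

\title{When Is It Sound to Differentiate Through a Barrier Attack?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust adversarial training smooths the attack with a logarithmic barrier, evaluates the loss without the barrier, and differentiates through the attack. We determine exactly when this procedure respects the original robust problem. The resulting gradient trains on an extrapolation of the computed attack. If this extrapolation always stays in the threat model, then linear problems remain convex, and stationary points converge to true stationary points for all smooth losses that are convex in the input. Otherwise, convex problems acquire spurious local minima for every small barrier weight, and training becomes NP-hard. A system of linear constraints falls in the first case for all weightings of its barrier if and only if it describes the flows of a series--parallel network. The $\ell_\infty$ box is such a system. For the unweighted barrier, we show that every polytope in $\R^p$ with more than $3.62p$ facets falls in the second case. As a by-product, optimal commitment against a log-barrier opponent is a convex problem in every two-player zero-sum game with perfect recall.
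\end{abstract}

\section{Introduction}

Adversarial training (AT) minimizes the worst-case loss over a set of input perturbations, called the threat model \cite{madry}. Its bilevel form treats the attack as a function of the model parameters and differentiates that function \cite{fastbat}. Since a constrained attack is not differentiable, the DONE method of Sow, Lin, Wang and Liang \cite{done} replaces the constraints by a logarithmic barrier with a small weight $c$.

DONE treats its two adversaries differently. The adversary that reweights the data pays a KL penalty, which stays in the outer objective. The adversary that perturbs the input pays a barrier penalty, which is left out. Keeping a penalty is harmless, because a maximum of convex functions is convex. Once it is left out, the objective is no longer a maximum. Its values converge as $c\to0$, but its gradients can misbehave near parameters where the worst-case attack is not unique. These parameters matter: for a linear classifier under $\ell_\infty$ attacks, they include every weight vector with a zero coordinate. Our first question is therefore:

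\smallskip
\emph{Does the barrier reformulation preserve the convexity and the stationary points of the robust problem?}
\smallskip

\noindent DONE is formulated for a box, but the same recipe applies to any constraints $A\delta\le b$. This leads to a second question:

\smallskip
\emph{Does the answer depend on the threat model, and if so, what is special about the box?}

\subsection{Our Contributions}

\textbf{(An exact dichotomy)} We call a barrier \emph{sound} if an explicit extrapolation of every interior point stays feasible. Soundness is equivalent to preserving convexity, and also to preserving stationarity. Every unsound barrier creates spurious local minima and NP-hardness in problems that were convex (Theorem~\ref{thm:dich}).

\noindent\textbf{(A classification of threat models)} Soundness for all barrier weights characterizes series--parallel systems. Soundness of the unweighted barrier for all right-hand sides $b$ characterizes products of simplices. A polytope with a sound unweighted barrier has only $O(p)$ facets (Theorem~\ref{thm:class}).

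\noindent\textbf{(A guarantee for the original problem)} For sound barriers, descent along the Hessian-free gradient of DONE approaches stationarity of the \emph{unsmoothed} objective. The iteration count depends neither on $c$ nor on the KL parameter (Theorem~\ref{thm:rate}). The bound has an error term for nonconvexity in the input, and an example with one ReLU shows that such a term is needed.

\subsection{Related Work}

\textbf{Barrier methods for bilevel optimization.} Error bounds for the values of barrier reformulations appear in \cite{tsaknakis,jiang,hong}, and \cite{xu} studies limit points of a related smoothing scheme. The closest work is that of Jiang et al.~\cite{jiang}. They prove convergence of the hypergradient at points of strict complementarity, which for a linear inner problem are the points where its solution is unique. They also find an $\varepsilon$-stationary point of the smoothed problem with complexity $\widetilde O(\varepsilon^{-2}c^{-4.5})$. These works allow general outer objectives. We specialize to the zero-sum case and obtain necessary and sufficient conditions that include the points where the attack is not unique. The property we study is a form of gradient consistency \cite{chen}. A related effect of leaving out an entropy penalty is known for the Boltzmann softmax operator \cite{asadi}.

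\noindent\textbf{Interior-point methods and networks.} Our extrapolation follows Dikin's affine-scaling direction \cite{dikin}. The convexity proof uses the negative-curvature property of log-determinant barriers \cite{guler,nt}. The combinatorics behind Theorem~\ref{thm:class}(a) is classical. Duffin \cite{duffin} characterized series--parallel graphs as those in which the directions of the currents do not depend on the resistances. Related characterizations are known for matroids \cite{brylawski} and Boolean functions \cite{gurvich,klnsw}, and we use the latter. Our contribution is the link between this structure and the optimization landscape.

\section{Preliminary on Barrier-Smoothed AT}

\textbf{Threat models and barriers.} Let $S_1,\dots,S_m$ be affine maps from $\R^p$ to symmetric matrices, all positive definite at some common point. We assume that $\cC=\{\delta:S_j(\delta)\succeq0\text{ for all }j\}$ is compact. A \emph{barrier} is a function
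\[
B(\delta)=-\sum_{j=1}^m\omega_j\log\det S_j(\delta),\qquad \omega_j>0.
\]
It is \emph{standard} if all $\omega_j=1$. Put $\nu=\sum_j\omega_jn_j$, where $n_j$ is the size of $S_j$, and $h(g)=\max_{\delta\in\cC}\ip g\delta$. The Hessian of $B$ is positive definite, and $\nabla B:\inte\cC\to\R^p$ is a diffeomorphism. We denote its inverse by $\delta(g)$. The minimizer $\delta(0)$ of $B$ is the \emph{analytic center}.

Our main case is a polytope $\{A\delta\le b\}$ with nonzero rows $a_j$. Then $S_j$ is the scalar slack $s_j(\delta)=b_j-\ip{a_j}\delta$. DONE uses the standard barrier with $A=(I_p,-I_p)^\top$.

\noindent\textbf{The robust objective and its smoothing.} Let $\ell_1,\dots,\ell_M$ be $C^3$ losses of $(\theta,\delta)\in\R^d\times\R^p$. We take the attack objective to be the negative of the training loss. For $c,r>0$, choose any $\delta_i\in\argmax_\delta\{\ell_i(\theta,\delta)-cB(\delta)\}$ and define
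\[
\cL_0(\theta)=r\log\frac1M\sum_{i=1}^M\exp\Big(\frac{\max_{\delta\in\cC}\ell_i(\theta,\delta)}r\Big),\qquad
\cL_c(\theta)=r\log\frac1M\sum_{i=1}^M\exp\Big(\frac{\ell_i(\theta,\delta_i)}r\Big).
\]
These are the doubly robust objective of \cite{done} and its barrier reformulation. Let $w_i\propto\exp(\ell_i(\theta,\delta_i)/r)$ be the instance weights, normalized to sum to one. The implicit gradient \cite[Proposition 1]{done} is
\begin{equation}\label{eq:ig}
\sum_iw_i\Big(\nabla_\theta\ell_i+\nabla_{\theta\delta}\ell_i\,\big[c\nabla^2B-\nabla_\delta^2\ell_i\big]^{-1}\nabla_\delta\ell_i\Big),
\end{equation}
with the $i$th term evaluated at $(\theta,\delta_i)$. DONE omits $\nabla_\delta^2\ell_i$. We write $D_c(\theta)$ for the resulting \emph{Hessian-free gradient}. We use one threat model for all examples to simplify notation; the proofs of our positive results also allow one per example.

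\noindent\textbf{Linear instances.} An instance is \emph{linear} if $\ell_i(\theta,\delta)=\alpha_i(\theta)+\ip{g_i(\theta)}\delta$, where $g_i$ is affine and $\alpha_i$ is a convex polynomial of degree at most two. Then $\cL_0$ is convex, $D_c=\nabla\cL_c$, and
\begin{equation}\label{eq:psi}
\ell_i(\theta,\delta_i)=\alpha_i(\theta)+c\,\Psi\big(g_i(\theta)/c\big),\qquad\text{where }\Psi(g):=\ip g{\delta(g)}.
\end{equation}

\section{Soundness of Barrier-Smoothed AT}

\subsection{The Effective Attack}

Define the \emph{effective attack} and the linearized loss by
\[
E(\delta)=\delta+\nabla^2B(\delta)^{-1}\nabla B(\delta),\qquad
\Lambda_i(\theta;\delta,\delta')=\ell_i(\theta,\delta)+\ip{\nabla_\delta\ell_i(\theta,\delta)}{\delta'-\delta}.
\]

\begin{proposition}\label{prop:eff}
We have $D_c(\theta)=\sum_iw_i\nabla_\theta\Lambda_i(\theta;\delta_i,E(\delta_i))$, where the last two arguments are held fixed. Moreover, $\nabla\Psi(g)=E(\delta(g))$.
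\end{proposition}

Thus DONE trains on the linearized loss at $E(\delta_i)$. The map $E$ depends on neither the loss nor $c$. We call $B$ \textbf{sound} if $E(\delta)\in\cC$ for every $\delta\in\inte\cC$. For the standard barrier of $[-1,1]$,
\begin{equation}\label{eq:interval}
E(\delta)=\frac{2\delta}{1+\delta^2},\qquad 1-E(\delta)=\frac{(1-\delta)^2}{1+\delta^2},\qquad \Psi(g)=\sqrt{1+g^2}-1.
\end{equation}
Here the implicit term is useful: it roughly squares the distance from the attack to the boundary, and it never crosses the boundary.

\subsection{A Dichotomy}

We write $\partial$ for the Clarke subdifferential.

\begin{theorem}\label{thm:dich}
For a barrier $B$, the following are equivalent.
\begin{itemize}
\item[(a)] $B$ is sound.
\item[(b)] $\cL_c$ is convex for every linear instance and all $c,r>0$.
\item[(c)] For every $r>0$ and all losses that are convex in $\delta$: if $c_k\to0$, $\theta_k\to\bar\theta$ and $D_{c_k}(\theta_k)\to0$, then $0\in\partial\cL_0(\bar\theta)$.
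\end{itemize}
If $B$ is not sound, then both of the following hold.
\begin{itemize}
\item[(i)] There is a linear instance with strongly convex $\cL_0$ and the following property. For every $r>0$ and all small enough $c$, the function $\cL_c$ has a strict local minimizer $\theta_c$, and $\theta_c$ converges as $c\to0$ to a point that does not minimize $\cL_0$.
\item[(ii)] For all fixed $c,r>0$ there is $\eta>0$ such that approximating $\min_{\theta\in[-1,1]^d}\cL_c(\theta)$ within additive error $\eta$ is NP-hard for linear instances with rational coefficients.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:dich}. The minima in (i) become shallow as $c\to0$, since $\cL_c\to\cL_0$ uniformly on compact sets. Their suboptimality, however, stays bounded away from zero.

\subsection{Classification of Threat Models}

The \emph{series--parallel flow polytopes} are the sets obtained from $\{1\}\subset\R$ by repeated use of
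\[
Q_1\times Q_2\quad\text{(series)},\qquad
\operatorname{conv}\big((Q_1\times\{0\})\cup(\{0\}\times Q_2)\big)\quad\text{(parallel)}.
\]
They are the sets of nonnegative unit flows in two-terminal series--parallel networks. We call the system $A\delta\le b$ \emph{series--parallel} if, after reordering and positively rescaling its inequalities, the set of slack vectors $\{b-A\delta:\delta\in\cC\}$ is such a polytope. A simplex is a bundle of parallel edges. A box is a series of $p$ bundles with two edges each.

\begin{theorem}\label{thm:class}
Let $\cC=\{A\delta\le b\}\subset\R^p$ be a full-dimensional polytope given by $m$ inequalities.
\begin{itemize}
\item[(a)] The barrier is sound for all weights $\omega$ if and only if the system is series--parallel.
\item[(b)] Fix $A$. The standard barrier is sound for every $b$ giving a nonempty interior if and only if $\ker A^\top$ has a basis of nonnegative vectors whose supports partition $\{1,\dots,m\}$. In that case all these polytopes are affinely products of simplices.
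\item[(c)] If no inequality is redundant and the standard barrier is sound, then $m\le\frac{5+\sqrt5}2\,p$. If $\cC$ is also centrally symmetric, then $m<\frac52p$. For every even $p$, some polytope with $\frac52p$ facets has a sound standard barrier.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:class}. Part (b) matches the setting of DONE, where $A$ is fixed and $b$ depends on the example. If the rows of $A$ come in opposite pairs, its condition forces $m=2p$. Among such two-sided constraints, only the box qualifies, up to a change of basis.

Part (a) has a consequence outside AT. In an extensive-form game with perfect recall, strategies can be represented by realization plans, in which the payoff is bilinear \cite{stengel}.

\begin{corollary}\label{cor:game}
In a finite two-player zero-sum game with perfect recall, suppose that the follower chooses its realization plan $y$ to maximize its payoff plus $c\sum_\sigma\omega_\sigma\log y_\sigma$, where $c,\omega_\sigma>0$. Then the leader's expected loss is a convex function of the leader's realization plan.
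\end{corollary}

Against a logit quantal-response follower, the corresponding commitment problem is NP-hard \cite{milec}.

\subsection{Convergence Analysis for Sound Barriers}

Let $\Theta\subset\R^d$ be compact and convex. Choose $G,\rho>0$ and $R,\xi\ge0$ such that, for all $i$, $\theta\in\Theta$ and $\delta,\delta',\delta''\in\cC$:
\begin{itemize}
\item $\nabla_\theta\Lambda_i(\cdot\,;\delta,\delta')$ has norm at most $G$ and is $\rho$-Lipschitz on $\Theta$;
\item $|\ip{\nabla_\delta\ell_i(\theta,\delta)}{\delta'-\delta''}|\le R$ and $\Lambda_i(\theta;\delta,\delta')\le\ell_i(\theta,\delta')+\xi$.
\end{itemize}
Such constants exist by compactness and do not involve $c$ or $r$. The constant $\xi$ is a one-sided version of the local linearity measure of \cite{qin}. We can take $\xi=0$ for losses convex in $\delta$, such as the cross-entropy of a network linearized in its input.

Following \cite{davis}, we measure stationarity by
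\[
\cG(\theta)=2\rho(\theta-\hat\theta),\qquad \hat\theta=\argmin_{\theta'\in\Theta}\big\{\cL_0(\theta')+\rho\|\theta'-\theta\|^2\big\}.
\]
This is a subgradient, at the nearby point $\hat\theta$, of $\cL_0$ restricted to $\Theta$.

\begin{theorem}\label{thm:rate}
Let $B$ be sound, and put $e_c=\xi+c\nu\big(1+\log(1+\frac R{c\nu})\big)$. Then $\|\cG(\theta)\|\le2\|D_c(\theta)\|+2\sqrt{\rho e_c}$ for all $\theta\in\Theta$. Moreover, for $\theta_0\in\Theta$, the projected iterates $\theta_{t+1}=\Pi_\Theta\big(\theta_t-D_c(\theta_t)/\sqrt T\big)$ satisfy
\[
\frac1T\sum_{t=0}^{T-1}\|\cG(\theta_t)\|^2\le\frac{2\big(\cL_0(\theta_0)-\min_\Theta\cL_0\big)+2\rho G^2}{\sqrt T}+4\rho e_c.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The theorem concerns full batches and exact barrier attacks. It needs neither strict complementarity nor uniqueness of the attack. Its proof also gives a repair for unsound barriers: the same bounds hold if $E(\delta_i)$ in Proposition~\ref{prop:eff} is replaced by any point of $\cC$ on the segment from $\delta_i$ to $E(\delta_i)$.

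\section{Examples}

\subsection{Other Threat Models}

The barrier $-\log(1-\|\delta\|^2)$ of the Euclidean ball is sound, because $E(\delta)=2\delta/(1+\|\delta\|^2)$. By Theorem~\ref{thm:class}(c), the standard barrier on the facets of the $\ell_1$ ball is unsound for $p\ge3$. Soundness is also easy to destroy.

\begin{proposition}\label{prop:cut}
Let $B$ be any barrier, and let $\ip a{\delta(0)}<\beta<h(a)$. Then $B(\delta)-\omega\log(\beta-\ip a\delta)$ is unsound for every $\omega>0$.
\end{proposition}

For example, DONE merges the constraints $|\delta_k|\le\epsilon$ and $0\le x_k+\delta_k\le1$ into two inequalities per pixel. This step matters. With all four inequalities in the barrier, Proposition~\ref{prop:cut} applies to $\delta_k\le1-x_k$ whenever $x_k$ is slightly larger than $1-\epsilon$.

\subsection{Other Penalties}

Logarithmic growth is the slowest that soundness allows.

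\begin{proposition}\label{prop:log}
Let $B$ be any smooth function on $\inte\cC$ with $\nabla^2B\succ0$ whose gradient maps onto $\R^p$. If $B$ is sound, there are $\kappa>0$ and $C$ such that $B(\delta)\ge\kappa\log(1/\tau)-C$ whenever $\delta$ is at distance $\tau\le1$ from the boundary. If $B$ is unsound, then (i) and (ii) of Theorem~\ref{thm:dich} hold.
\end{proposition}

Entropy penalties are bounded and therefore unsound. A quadratic penalty with a hard constraint, the type used in \cite{fastbat}, fails too. On $[-1,1]$, the penalty $c\delta^2/2$ and the loss $\theta(\delta-\frac32)$ give the objective $\min\{\theta^2/c,|\theta|\}-\frac32\theta$. It has a strict local minimum at $3c/4$, although $\cL_0$ is strictly decreasing.

\subsection{Other Losses}

Both examples below use $M=1$ and the sound barrier $B(\delta)=-\log(1-\delta^2)$.

\noindent\textbf{Restoring the Hessian can hurt.} The loss $\theta_1(\delta-\frac{23}{22})+\frac12\theta_2^2\delta^2$ is convex in $\delta$. At $\theta=(c/3,\sqrt{2c})$ the barrier problem is strictly concave, with solution $\delta=\frac12$. There $B'=\frac43$ and $B''=\frac{40}9$. The exact gradient \eqref{eq:ig} has first component $\frac12-\frac{23}{22}+B'/(B''-2)=0$ and second component $O(\sqrt c)$. Yet every subgradient of $\cL_0=|\theta_1|-\frac{23}{22}\theta_1+\frac12\theta_2^2$ has norm at least $\frac1{22}$. So Theorem~\ref{thm:dich}(c), which holds for the Hessian-free gradient, is false for the exact one.

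\noindent\textbf{A vanishing Hessian is not enough.} Consider the ReLU loss $\theta(\delta-\frac35)-\max\{0,\delta-\frac12\}$. Near $\theta=3c/4$ the attack is near $\frac13$, where the loss is affine in $\delta$. By \eqref{eq:interval}, $\cL_c=\sqrt{c^2+\theta^2}-c-\frac35\theta$ there, so $3c/4$ is a strict local minimizer. But $\cL_0=\max\{-\frac1{10}\theta,-\frac85\theta\}$ is strictly decreasing on $[-1,1]$. Piecewise linearity, the reason given in \cite{done} for omitting the Hessian, therefore does not exclude spurious minima.

\section{Conclusions}

The feasibility of the effective attack decides whether barrier smoothing preserves convexity and stationarity. The box used by DONE passes this test for all weights because it is series--parallel, while many natural modifications fail it. We leave two questions open. The best constant in Theorem~\ref{thm:class}(c) lies between $\frac52$ and $\frac{5+\sqrt5}2$. We also do not know whether parallelepipeds are the only centrally symmetric polytopes whose facets give a sound standard barrier; Theorem~\ref{thm:class}(c) proves this for $p\le4$.

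\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}
\begin{itemize}
\item Appendix~\ref{app:dich} proves Proposition~\ref{prop:eff} and Theorem~\ref{thm:dich}.
\item Appendix~\ref{app:class} proves Theorem~\ref{thm:class} and Corollary~\ref{cor:game}.
\item Appendix~\ref{app:rate} proves Theorem~\ref{thm:rate}.
\item Appendix~\ref{app:ex} proves Propositions~\ref{prop:cut} and~\ref{prop:log}.
\end{itemize}

\section{Analysis of the Effective Attack}\label{app:dich}

\subsection{Proof of Proposition~\ref{prop:eff}}

The attack is interior, so $\nabla_\delta\ell_i(\theta,\delta_i)=c\nabla B(\delta_i)$. Hence $[c\nabla^2B]^{-1}\nabla_\delta\ell_i=E(\delta_i)-\delta_i$, which gives the first identity. The Jacobian of $\delta(g)$ is $\nabla^2B(\delta(g))^{-1}$, and $g=\nabla B(\delta(g))$. The product rule gives the second identity. \qed

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:key}
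If $B$ is sound, then for all $\theta,\theta'\in\Theta$,
\[
\cL_0(\theta')\ge\cL_0(\theta)+\ip{D_c(\theta)}{\theta'-\theta}-\frac\rho2\|\theta'-\theta\|^2-e_c.
\]
\end{lemma}

\begin{proof}
Let $\delta^*$ maximize $\ell_i(\theta,\cdot)$ on $\cC$, and put $q=(1-t)\delta^*+t\,\delta(0)$ with $t=c\nu/(R+c\nu)$. Since $S_j(q)\succeq tS_j(\delta(0))$, we have $B(q)\le B(\delta(0))+\nu\log(1/t)\le B(\delta_i)+\nu\log(1/t)$. Comparing $\delta_i$ with $q$ in the barrier problem gives
\[
\ell_i(\theta,\delta_i)\ge\ell_i(\theta,\delta^*)-tR-c\nu\log(1/t)\ge\ell_i(\theta,\delta^*)-(e_c-\xi).
\]
Thus $\cL_c(\theta)\ge\cL_0(\theta)-(e_c-\xi)$.

Write $\lambda_i=\Lambda_i(\cdot\,;\delta_i,E(\delta_i))$. Then $\lambda_i(\theta)-\ell_i(\theta,\delta_i)=c\,\nabla B^\top(\nabla^2B)^{-1}\nabla B\ge0$. Because $E(\delta_i)\in\cC$,
\[
\max_{\cC}\ell_i(\theta',\cdot)\ge\lambda_i(\theta')-\xi
\ge\ell_i(\theta,\delta_i)+\ip{\nabla\lambda_i(\theta)}{\theta'-\theta}-\frac\rho2\|\theta'-\theta\|^2-\xi.
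\]
The function $z\mapsto r\log\frac1M\sum_ie^{z_i/r}$ is convex, and its gradient at $(\ell_i(\theta,\delta_i))_i$ is $w$. Therefore
\[
\cL_0(\theta')\ge\cL_c(\theta)+\sum_iw_i\Big(\max_\cC\ell_i(\theta',\cdot)-\ell_i(\theta,\delta_i)\Big).
\]
These bounds and Proposition~\ref{prop:eff} give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}

Statement (b) is equivalent to convexity of $\Psi$. One direction follows from \eqref{eq:psi}, since log-sum-exp is convex and increasing. For the other, take $c=1$ and the single loss $\ip\theta\delta$.

\medskip\noindent\textbf{(a) implies (b).} Fix $g$ and let $v=E(\delta(g))\in\cC$. For $q\in\inte\cC$ define
\begin{equation}\label{eq:chi}
\chi(q)=\ip{\nabla B(q)}{v-q}=\nu-\sum_j\omega_j\operatorname{tr}\big(S_j(q)^{-1}S_j(v)\big).
\end{equation}
For $Y\succeq0$, the map $X\mapsto\operatorname{tr}(X^{-1}Y)$ is convex on positive definite matrices. Hence $\chi$ is concave. Its gradient $\nabla^2B(q)(v-q)-\nabla B(q)$ vanishes at $q=\delta(g)$, so this point is a global maximizer. Since $\chi(\delta(g'))=\ip{g'}v-\Psi(g')$, we get $\Psi(g')\ge\Psi(g)+\ip v{g'-g}$ for all $g'$. Thus $\Psi$ is convex.

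\medskip\noindent\textbf{(b) implies (a).} For all $g,u$ and $t>0$,
\[
\Psi(g)+t\ip{\nabla\Psi(g)}u\le\Psi(g+tu)\le h(g)+t\,h(u).
\]
Letting $t\to\infty$ gives $\ip{\nabla\Psi(g)}u\le h(u)$ for all $u$. So $E(\delta(g))=\nabla\Psi(g)\in\cC$.

\medskip\noindent\textbf{(a) implies (c).} Apply Lemma~\ref{lem:key} at $\theta_k$, with $\xi=0$ and $\Theta$ a ball around $\bar\theta$. In the limit, $\cL_0(\theta')\ge\cL_0(\bar\theta)-\frac\rho2\|\theta'-\bar\theta\|^2$ on $\Theta$. Hence $0\in\partial\cL_0(\bar\theta)$.

\medskip\noindent\textbf{Unsoundness implies (i).} Since (i) contradicts (c), this also completes the equivalence. Translate $\cC$ so that $\delta(0)=0$. Then $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=2\nabla^2B(0)^{-1}\succ0$. Choose $g_0$ with $v_0=\nabla\Psi(g_0)\notin\cC$, and $u$ with $h(u)<\ip u{v_0}$. Choose a small $g_1\ne0$ with $\nabla^2\Psi(g_1)\succ0$, and put $v_1=\nabla\Psi(g_1)$.

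For $\theta=(y,z)\in\R^p\times\R$, take the losses
\[
\ip y{\delta-v_0},\qquad N^2\ip{y-zg_0}\delta,\qquad z\ip{g_1}{\delta-v_1},
\]
with multiplicities $N^3$, $1$ and $N'$. Add $\frac12\|\theta\|^2$ to each loss, so that $\cL_0$ is strongly convex. All losses vanish at $\theta=0$. The directional derivative of $\cL_0$ at $0$ along $(u,0)$ is therefore
\[
\frac1M\Big(N^3\big(h(u)-\ip u{v_0}\big)+N^2h(u)\Big).
\]
This is negative for large $N$, so $0$ does not minimize $\cL_0$.

By \eqref{eq:psi}, as $c\to0$ the function $\theta\mapsto M\cL_c(c\theta)/c$ converges in $C^2$ on compact sets to
\[
f(y,z)=N^3\big(\Psi(y)-\ip y{v_0}\big)+\Psi\big(N^2(y-zg_0)\big)+N'\big(\Psi(zg_1)-z\ip{g_1}{v_1}\big).
\]
Each of the three terms is stationary at $(g_0,1)$. The $yy$ block of the Hessian there is $N^3\nabla^2\Psi(g_0)+N^4\nabla^2\Psi(0)$, which is positive definite for large $N$. Fix such an $N$. The third term adds $N'g_1^\top\nabla^2\Psi(g_1)g_1>0$ to the $zz$ entry only. By the Schur complement criterion, the whole Hessian is positive definite for large $N'$.

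A nondegenerate local minimum persists under $C^2$-small perturbations. Hence $\cL_c$ has a strict local minimizer $\theta_c=c\big((g_0,1)+o(1)\big)$, which tends to $0$.

\medskip\noindent\textbf{Unsoundness implies (ii).} The smooth function $\Psi_c=c\Psi(\cdot/c)$ is not convex. So there are rational $g,u$ with $u^\top\nabla^2\Psi_c(g)u<0$. For a rational $\mu$ close enough to $\ip{\nabla\Psi_c(g)}u$, the function
\[
\phi(t)=\exp\big((\Psi_c(g+tu)-\mu t)/r\big)
\]
has $\phi''(0)<0$. After scaling $(u,\mu)$ by a small rational number, $\phi$ is strictly concave on $[-2,2]$.

Given a graph on $\{1,\dots,d\}$, create for each ordered pair $(k,l)$ of adjacent vertices the loss
\[
\ip{g+(\theta_k-\theta_l)u}\delta-\mu(\theta_k-\theta_l).
\]
Then $e^{\cL_c/r}$ is the average of the terms $\phi(\theta_k-\theta_l)$. It is concave on $[-1,1]^d$, so its minimum is attained at a vertex and equals
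\[
\phi(0)-\mathrm{mc}\cdot\Big(\phi(0)-\frac{\phi(2)+\phi(-2)}2\Big),
\]
where $\mathrm{mc}\in[\frac12,1]$ is the largest fraction of edges in a cut. The factor in parentheses is a positive constant independent of the graph. Approximating $\mathrm{mc}$ within a factor better than $16/17$ is NP-hard \cite{hastad}. This proves (ii) for a small enough constant $\eta$. \qed

\section{Proof of the Classification}\label{app:class}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:ls}
For a polytope, $E(\delta)=\argmin_{z\in\R^p}\sum_j\omega_j\,s_j(z)^2/s_j(\delta)^2$.
\end{lemma}

\begin{proof}
Write $s_j=s_j(\delta)$ and $z=\delta+n$. The normal equations are $\sum_j\omega_ja_j(s_j-\ip{a_j}n)/s_j^2=0$, that is, $\nabla^2B(\delta)\,n=\nabla B(\delta)$.
\end{proof}

\begin{lemma}\label{lem:facet}
Let $B=B_0-\omega\log s$ be a sound barrier, where $s(\delta)=\beta-\ip a\delta$, $a\ne0$, and $B_0$ collects the other terms. Suppose that $s(v)=0$, that $v$ satisfies the other constraints strictly, and that $\nabla B_0(v)=ta$. Then $t\le0$.
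\end{lemma}

\begin{proof}
The Hessian $H$ of $B_0$ is positive definite. Indeed, the other constraints would be constant along a kernel vector, and $\cC$ would then contain a ray. For $\delta\in\inte\cC$, put $n=E(\delta)-\delta$ and $n_0=H^{-1}\nabla B_0$. From $(H+\omega aa^\top/s^2)n=\nabla B_0+\omega a/s$ we obtain
\[
s-\ip a{n_0}=\big(s-\ip an\big)\big(1+\omega\,a^\top H^{-1}a/s^2\big).
\]
The right side is nonnegative by soundness. As $\delta\to v$, the left side tends to $-t\,a^\top H(v)^{-1}a$.
\end{proof}

We also use the following theorem. A \emph{minterm} of a monotone Boolean function is a minimal set of variables that forces the value $1$ when set to $1$. A \emph{maxterm} is a minimal set meeting every minterm.

\begin{lemma}[\cite{gurvich,klnsw}]\label{lem:ro}
Let a nonconstant monotone Boolean function depend on all its variables. If every minterm and every maxterm have exactly one variable in common, then the function has an AND/OR formula in which each variable appears exactly once.
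\end{lemma}

\subsection{Proof of Theorem~\ref{thm:class}(a)}

Rescaling the inequalities changes $B$ only by a constant, so we may do it freely.

\medskip\noindent\textbf{Sufficiency.} The slack map is an affine bijection from $\R^p$ onto the affine hull of the flow polytope $Q$. By Lemma~\ref{lem:ls}, it suffices to show that for all $d_j>0$, the minimizer of $\sum_jd_j\sigma_j^2$ over $\operatorname{aff}Q$ lies in $Q$. We use induction. A single edge is trivial, and in a series composition the problem separates.

In a parallel composition, let $q_k\in Q_k$ be the two minimizers, with values $R_k>0$. The points $(t\sigma,(1-t)\sigma')$ with $t\in\R$, $\sigma\in\operatorname{aff}Q_1$ and $\sigma'\in\operatorname{aff}Q_2$ are dense in $\operatorname{aff}Q$. The objective at such a point is at least $t^2R_1+(1-t)^2R_2$. So the minimizer is $(tq_1,(1-t)q_2)$ with $t=R_2/(R_1+R_2)\in(0,1)$, and it lies in $Q$.

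\medskip\noindent\textbf{Necessity.} Suppose that the barrier is sound for all weights.

\emph{Step 1: every nonempty set of the form $\{z:s_j(z)=0\text{ for all }j\in I\}$ contains a vertex of $\cC$.} Extend a maximal linearly independent subset of the rows in $I$ to a basis $J$ of rows of $A$. The point $z_J=A_J^{-1}b_J$ lies in the given set. Fix an interior $\delta$, put $\omega_j=1$ on $J$, and let the other weights tend to zero. By Lemma~\ref{lem:ls}, $E(\delta)\to z_J$. So $z_J\in\cC$, and it is a vertex.

\emph{Step 2: each slack takes two values on the vertices.} Suppose that $0<s_j(v)<\max_\cC s_j$ at a vertex $v$. Then $s_j$ strictly increases along some edge leaving $v$. The line through this edge is the solution set of the constraints tight on the edge, and it meets $\cC$ only in the edge. It meets $\{s_j=0\}$ in a single point outside the edge, contradicting Step 1.

After rescaling, the slack vectors of the vertices are therefore $0/1$ vectors. Let $\mathcal V$ be the family of their supports. No member contains another, since a vertex is determined by its tight constraints. There are at least two vertices, so no member is empty. The members cover $\{1,\dots,m\}$, since $\cC$ is full-dimensional. Thus $\mathcal V$ is the family of minterms of a monotone function depending on all $m$ variables.

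\emph{Step 3: minterms and maxterms meet exactly once.} Let $I$ be a maxterm. No vertex has $s_j=0$ for all $j\in I$, so by Step 1 this linear system is inconsistent. Hence there are reals $\mu_j$ with $\sum_{j\in I}\mu_js_j\equiv1$. By minimality of $I$, for each $j\in I$ some member of $\mathcal V$ meets $I$ only in $j$. Evaluating at the corresponding vertex gives $\mu_j=1$. Evaluating at an arbitrary vertex then gives $|I\cap V|=1$ for all $V\in\mathcal V$.

Now take the formula given by Lemma~\ref{lem:ro}. For two functions of disjoint sets of variables, the minterms of their AND are the unions of one minterm of each. The minterms of their OR are the minterms of either one. On convex hulls of incidence vectors, these are the series and parallel operations. So the slack vectors of $\cC$ form a series--parallel flow polytope. \qed

\subsection{Proof of Theorem~\ref{thm:class}(b)}

Suppose that $\ker A^\top$ has such a basis. The slack vectors are the $\sigma\ge0$ with $\ip\kappa\sigma=\ip\kappa b$ for each basis vector $\kappa$, and $\ip\kappa b>0$ because the interior is nonempty. After rescaling, this set is a product of standard simplices, so part (a) applies.

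Conversely, assume soundness for all $b$. Call a nonzero vector of $\ker A^\top$ \emph{elementary} if its support is minimal. Let $\kappa$ be elementary with support $J$, and suppose that it has entries of both signs. Choose $b_j>0$ on $J$ with $\sum_J\kappa_jb_j\ne0$, and put $b_j=t>0$ off $J$. Let $y_j=s_j(E(0))/b_j\ge0$. Lemma~\ref{lem:ls} and $A^\top\kappa=0$ give
\[
\sum_jy_j^2\le m,\qquad\sum_j\frac{y_j}{b_j}a_j=0,\qquad\sum_{j\in J}\kappa_jb_jy_j=\sum_{j\in J}\kappa_jb_j.
\]
Let $t\to\infty$ along a sequence on which $y$ converges. In the limit the second relation involves only $J$, so $y_j/b_j=\mu\kappa_j$ on $J$ for some $\mu$. The third relation gives $\mu\ne0$. Then some $y_j$ is negative, a contradiction. So every elementary vector has entries of one sign.

Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign \cite{rock}. It follows that $\ker A^\top$ is closed under taking positive parts, and hence under coordinatewise minima. If two nonnegative elementary vectors have overlapping supports, their minimum is a nonzero kernel vector supported on the overlap. By minimality the supports coincide, and the vectors are proportional.

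Thus $\ker A^\top$ has a basis of nonnegative vectors with disjoint supports. Since the polytope is bounded, $\ker A^\top$ contains a strictly positive vector. So these supports cover all the rows. \qed

\subsection{Proof of Theorem~\ref{thm:class}(c)}

Let $\varphi=(1+\sqrt5)/2$.

\medskip\noindent\textbf{Upper bounds.} Move the analytic center to the origin and rescale so that all $b_k=1$. Then $\sum_ka_k=0$. Fix $j$, and let $v$ minimize $B_0=-\sum_{k\ne j}\log s_k$ on the relative interior of facet $j$. The other slacks are positive there because no inequality is redundant. At the minimizer, $\nabla B_0(v)=ta_j$ for some $t$.

Put $x=Av$, so that $x_j=1$ and $\sum_{k\ne j}x_k=-1$. By Lemma~\ref{lem:facet},
\[
0\ge t=\ip{\nabla B_0(v)}v=\sum_{k\ne j}\frac{x_k}{1-x_k},
\qquad\text{and hence}\qquad
\sum_{k\ne j}\frac{x_k^2}{1-x_k}\le1.
\]
Each term of the last sum is at most $1$, which forces $1-x_k\le\varphi^2$. Therefore $\|x\|^2\le1+\varphi^2=\frac{5+\sqrt5}2$.

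If $\cC$ is centrally symmetric, its center is the analytic center and the rows come in opposite pairs. The row $-a_j$ has $x_k=-1$ and contributes $\frac12$ to the sum. Every other pair contributes $2x_k^2/(1-x_k^2)$, which exceeds $2x_k^2$ unless $x_k=0$. So in this case $\|x\|^2<2+\frac12$.

Let $\Pi$ be the orthogonal projection onto the range of $A$. Then $1=x_j=\ip{\Pi e_j}x\le\sqrt{\Pi_{jj}}\,\|x\|$, so $\Pi_{jj}\ge\|x\|^{-2}$. Summing over $j$ and using $\operatorname{tr}\Pi=p$ proves both bounds.

\medskip\noindent\textbf{Construction.} On a product, $E$ acts on each factor separately. It therefore suffices to show that the regular pentagon is sound. Let $a_k=(\cos\frac{2\pi k}5,\sin\frac{2\pi k}5)$ and $b_k=1$ for $k=0,\dots,4$. By symmetry we only need $s_0(E(\delta))\ge0$.

Let $v_{kl}$ be the point where $s_k=s_l=0$. By Lemma~\ref{lem:ls}, Cramer's rule and the Cauchy--Binet formula (see \cite{bental}), $E(\delta)$ is the average of the $v_{kl}$ with weights proportional to $\det(a_k,a_l)^2/(s_ks_l)^2$, where $s_k=s_k(\delta)$. The quantity $\frac45\det(a_k,a_l)^2s_0(v_{kl})$ equals $1$ for $kl\in\{12,34,13,24\}$, equals $\varphi$ for $kl=23$, equals $-\varphi^{-1}$ for $kl=14$, and is zero otherwise. So $s_0(E(\delta))$ has the sign of
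\[
Z=(s_1^2+s_4^2)(s_2^2+s_3^2)+\varphi\,s_1^2s_4^2-\varphi^{-1}s_2^2s_3^2.
\]
Put $P=1-\delta_1\cos\frac{2\pi}5$, $Q=1+\delta_1\cos\frac\pi5$ and $y=\delta_2\sin\frac\pi5$. Then $s_{1},s_4=P\mp\varphi y$ and $s_{2},s_3=Q\mp y$. In the pentagon we have $|y|\le Q\le\varphi^2P$, and
\[
Z=4(P^2+\varphi^2y^2)(Q^2+y^2)+\varphi(P^2-\varphi^2y^2)^2-\varphi^{-1}(Q^2-y^2)^2.
\]
If $Q\le P$, the first term is at least $4Q^4$ and the last is at least $-Q^4$, so $Z\ge0$. If $Q\ge P$, expand using $\varphi^3-\varphi^{-3}=4$:
\[
Z=\frac{(\varphi^4P^2-Q^2)(Q^2+\varphi^{-2}P^2)}\varphi
+\Big(4P^2+4\varphi^2Q^2-2\varphi^3P^2+\frac{2Q^2}\varphi\Big)y^2
+\Big(4\varphi^2+\varphi^5-\frac1\varphi\Big)y^4.
\]
All three terms are nonnegative, because $P\le Q\le\varphi^2P$ and $\varphi<2$. \qed

\subsection{Proof of Corollary~\ref{cor:game}}

We build a network for the follower recursively. For an information set, compose the networks of its actions in parallel. For an action, put one edge in series with the networks of the follower's information sets that immediately follow it. Finally, put the networks of the follower's initial information sets in series.

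The unit flows of this network are exactly the realization plans. An edge whose flow is always $1$ adds a constant to the barrier and can be contracted. Parametrize the affine hull of the plans by $\delta$. The constraints $y_\sigma\ge0$ then form a series--parallel system, and the leader's loss is a linear instance with $M=1$. Theorems~\ref{thm:class}(a) and~\ref{thm:dich} give convexity. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We combine Lemma~\ref{lem:key} with the Moreau envelope argument of \cite{davis}. Adding $\frac\rho2\|\theta\|^2$ to each $\ell_i(\cdot,\delta)$ makes it convex on $\Theta$, and adds the same term to $\cL_0$. Hence the problem defining $\hat\theta$ is $\rho$-strongly convex. With $\Delta=\|\theta-\hat\theta\|$, this gives $\cL_0(\theta)\ge\cL_0(\hat\theta)+\frac32\rho\Delta^2$. Lemma~\ref{lem:key} with $\theta'=\hat\theta$ then yields
\begin{equation}\label{eq:angle}
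\ip{D_c(\theta)}{\theta-\hat\theta}\ge\rho\Delta^2-e_c.
\end{equation}
Therefore $\Delta\le\|D_c(\theta)\|/\rho+\sqrt{e_c/\rho}$, which is the first claim.

Let $V(\theta)=\cL_0(\hat\theta)+\rho\|\theta-\hat\theta\|^2$ and $\beta=T^{-1/2}$. Soundness and Proposition~\ref{prop:eff} give $\|D_c\|\le G$. Since projection is nonexpansive, \eqref{eq:angle} gives
\[
V(\theta_{t+1})\le\cL_0(\hat\theta_t)+\rho\|\theta_t-\beta D_c(\theta_t)-\hat\theta_t\|^2
\le V(\theta_t)-\frac\beta2\|\cG(\theta_t)\|^2+2\rho\beta e_c+\rho\beta^2G^2.
\]
Sum over $t$, and use $V(\theta_0)\le\cL_0(\theta_0)$ and $V(\theta_T)\ge\min_\Theta\cL_0$. \qed

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
The identity \eqref{eq:chi} holds for every $v$, and it gives $\ip g{v-\delta(g)}\le\nu$ for $v\in\cC$. Hence $\ip a{\delta(ta)}\ge h(a)-\nu/t$ for $t>0$. By continuity, $\ip a{\delta(ta)}=\beta$ for some $t>0$. At that point $\nabla B=ta$, so Lemma~\ref{lem:facet} shows that the enlarged barrier is unsound.
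\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
The proofs in Appendix~\ref{app:dich} that (b) implies (a), and that unsoundness implies (i) and (ii), use only the properties of $B$ assumed here. This gives the second claim.

Suppose that $B$ is sound, and let $\Gamma=h-\Psi$. Since $\delta(g)$ is interior, $\kappa=\min_{\|g\|=1}\Gamma(g)$ is positive. Soundness gives $\frac d{dt}\Gamma(tg)=h(g)-\ip g{\nabla\Psi(tg)}\ge0$ for $t>0$. So for unit $g$ and $t\ge1$, the convex conjugate $B^*$ satisfies
\[
\frac d{dt}B^*(tg)=\ip g{\delta(tg)}=h(g)-\frac{\Gamma(tg)}t\le h(g)-\frac\kappa t.
\]
Thus $B^*(tg)\le t\,h(g)-\kappa\log t+C_0$, where $C_0=\max_{\|g\|=1}(B^*(g)-h(g))$. If $\delta$ is at distance $\tau\le1$ from the boundary, choose a unit $g$ with $h(g)-\ip g\delta=\tau$. Then
\[
B(\delta)\ge\ip g\delta/\tau-B^*(g/\tau)\ge\kappa\log(1/\tau)-1-C_0.\qedhere
\]
\end{proof}

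\end{document}
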